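# A Short Proof of the Distributional-Lifting Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc, Lange, Strassle, and Tan showed that a PAC learner for a family $\mathcal D$ of distributions can be turned into a learner for every distribution that a depth-$d$ decision tree splits into members of $\mathcal D$. Their lifter searches for the tree that does best on a test set. Its analysis combines the optimality of this search, a Chernoff bound, and uniform convergence over all trees.

We give a simpler, self-contained proof. Our lifter draws one sample and grows one random tree from it. Its analysis rests on a single identity and uses no concentration inequality. It recovers the running time and noise tolerance of the original theorem. For an $m$-sample base learner, it also lowers the sample complexity from $O(2^dm/\varepsilon+2^d\log(n)/\varepsilon^2)$ to $O(2^d(m+\log n)/\varepsilon)$.

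## 1 Introduction

**Learning under distributional assumptions.** Many efficient learning algorithms are guaranteed to work only when their examples come from a particular family $\mathcal D$, such as the product distributions over $\{\pm1\}^n$. A distribution outside this family may still be made of a few pieces that belong to it. If the pieces were known, one could run the algorithm on each of them separately.

**Distributional lifting.** A lifting theorem achieves the same effect when the pieces are unknown. Blanc, Lange, Malik, and Tan [BLMT23] proved such a theorem for uniform-distribution learners, given a conditional sample oracle.

### 1.1 Prior work of [BLST25]

Blanc, Lange, Strassle, and Tan [BLST25] removed the oracle, allowed arbitrary base families, and preserved noise tolerance. Their lifter trains the base learner in every subcube of codimension $d$. It then finds the decision tree that, with these hypotheses at its leaves, has the least error on a separate test set. We know of no other proof of their theorem.

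### 1.2 Ingredients of [BLST25]'s proof

Their correctness proof overcomes three obstacles.

1. ***Some leaves of the true tree receive too few examples.*** They separate light leaves from heavy ones, apply a Chernoff bound, and maximize the result over the mass of a leaf.
2. ***The chosen tree must compete with the true tree.*** They prove by induction that their search minimizes test error exactly.
3. ***Test error is not true error.*** They count the depth-$d$ trees and apply a maximal inequality for sub-Gaussian variables. The resulting bound is used for both the true tree and the chosen tree.

## 2 This work

We give a new proof of the main theorem of [BLST25].

> **Theorem 1** (Informal; see Theorems 2 and 3). *Let $\mathcal D$ be closed under restrictions, and suppose that a concept class $\mathcal C$ can be learned in $\mathrm{poly}(n)$ time under each member of $\mathcal D$. Then $n^{O(d)}$ time and $2^d\cdot\mathrm{poly}(n)$ random examples suffice to learn $\mathcal C$ under every distribution with a depth-$d$ decomposition into members of $\mathcal D$. Noise tolerance carries over from the base learner.*

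**What becomes simpler.** We count mistakes along the sample and never estimate the error of a hypothesis. The three obstacles are then handled as follows.

1. Each leaf is charged for its first $m$ examples, whatever its mass.
2. The comparison with the true tree is the fact that a sum of positive numbers is at least any one of them.
3. An exact identity, Claim 6.3, gives the probability that our tree errs on a fresh example.

The test set, the search for an optimal tree, the Chernoff bound, and uniform convergence all disappear. The only analytic inequality we need is $1+u\le e^u$. Section 6.2 contains the entire correctness proof.

**Additional advantages.**

1. ***Fewer samples.*** In the noiseless theorem, the dependence on $\varepsilon$ improves from $1/\varepsilon^2$ to $1/\varepsilon$.
2. ***Subcube partitions without set cover.*** [BLST25] extend their theorem to subcube partitions by a greedy covering algorithm, which loses a factor of $\log(1/\varepsilon)$ in accuracy. Counting mistakes gives a short proof without this loss (Section 7).

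### 2.1 Other related work

**Weighting all trees at once.** Our tools are classical, and our contribution is their use for lifting. The potential argument is that of randomized weighted majority [LW94]. Stopping at a random time is a standard online-to-batch conversion [HW95]. Our recursion is a form of context-tree weighting [WST95, WST96], which Helmbold and Schapire [HS97] used to compete with the prunings of a given tree. Takimoto, Maruoka, and Vovk [TMV01] connect such algorithms to dynamic programming. From [BLST25] we keep the idea of training in every subcube and recursing over restrictions.

**Specialists and multi-group learning.** The vote in Section 7 is a variant of the specialist algorithms of [Blu97, FSSW97, BM07]. Tosh and Hsu [TH22] use these algorithms to combine hypotheses for overlapping groups. A deterministic version is noted in [ADHL26].

## 3 Technical Overview

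### 3.1 A first attempt and why it falls short

Let the examples arrive one at a time. Each subcube waits for $m$ examples, trains the base learner on them, and uses the resulting hypothesis to predict all its later examples. Over $M$ examples, the leaves of the true tree together make at most $2^dm+\varepsilon M$ mistakes in expectation.

It remains to predict almost as well without knowing the tree. The obvious approach is a weighted vote among the subcubes that contain the current point. There are $n^{O(d)}$ subcubes, so its analysis pays $O(d\log n)$ extra mistakes per leaf. This gives a term $2^dd\log(n)/\varepsilon$ in the sample complexity, which exceeds the corresponding term of [BLST25] when $d\gg1/\varepsilon$.

### 3.2 Our actual lifter

We pay $\ln n$ once per internal node by choosing the tree one node at a time. A leaf has weight $(1-\gamma)^{\#\text{mistakes}}$. A split has the product of the weights of its two sides, and an internal node has the average weight of its $n$ possible splits. We grow the tree from the root, picking each split in proportion to its weight.

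We then evaluate the weight $W$ of the root in two ways.

1. **Errors shrink $W$.** A new example multiplies $W$ by exactly $1-\gamma p$, where $p$ is the probability that the random tree misclassifies it.
2. **The true tree keeps $W$ large.** Its contribution alone is at least $n^{-2^d}(1-\gamma)^{\#\text{its mistakes}}$.

Hence $p$ is small on average over the sample, and we stop at a random time.

## 4 Discussion and Future Work

The proof shows that lifting does not require the empirical errors of all candidate trees to be accurate. It suffices that one tree makes few mistakes.

Two quantitative questions remain. To obtain the noise constant $2c+2$ of [BLST25] we take $\gamma\approx\varepsilon$, which brings back their $1/\varepsilon^2$ term. Can that constant be had at rate $1/\varepsilon$? Also, for partitions of the whole cube into $2^d$ subcubes of codimension $d$, can the term $d\log n$ in Theorem 4 be replaced by $\log n$?

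## 5 Preliminaries

**Notation.** We assume $n\ge2$, $d\ge1$, and $0<\varepsilon\le1/2$. An *example* is a pair $(x,y)\in\{\pm1\}^n\times\{\pm1\}$, and a *sample* is a finite sequence of examples. For a distribution $Q$ over examples, let $\mathrm{error}(h,Q)=\Pr_{(x,y)\sim Q}[h(x)\ne y]$. We write $D_f$ for the law of $(x,f(x))$ with $x\sim D$, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$.

**Restrictions.** A restriction $\rho$ of depth $k$ is a subcube obtained by fixing $k$ coordinates. We write $Q(\rho)$ for the probability that $x\in\rho$, and $Q_\rho$ for $Q$ conditioned on this event. For a sample $S$, let $S_\rho$ be the subsequence of examples in $\rho$, and let $S_{i=b}$ be the subsequence whose $i$th coordinate is $b$.

**Decomposed distributions.** As in [BLST25], a depth-$d$ decision tree $T$ is complete and is identified with its $2^d$ leaf restrictions. It is a *depth-$d$ decomposition of $D^\star$ into $\mathcal D$* if $D^\star_\ell\in\mathcal D$ for each leaf $\ell\in T$ of positive probability. Closure of $\mathcal D$ under restrictions allows an incomplete tree to be padded. We do not otherwise need it.

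**The base learner.** A learner *$\varepsilon$-learns $\mathcal C$ over $D$* if, for every $f\in\mathcal C$, its output on examples from $D_f$ has expected error at most $\varepsilon$ on $D_f$.

Throughout, $A$ is a learner that uses $m$ examples and time $t\ge\max(m,2)$. On inputs where it fails to return a hypothesis within $t$ steps, we stop it and use a constant. As in [BLST25], its hypotheses can be evaluated in time $O(t\log t)$. Our algorithms draw one random string for $A$ at the outset and use it in every call. Define
$$
\mathrm{err}_A(Q)=\mathbb E\big[\mathrm{error}(A(\mathbf S),Q)\big],
$$
where the expectation is over $\mathbf S\sim Q^m$ and this string. A product $Q(\rho)\,\mathrm{err}_A(Q_\rho)$ is read as $0$ when $Q(\rho)=0$.

## 6 Our lifter for decision trees and its analysis

**Theorem 2** (Lifting over decision trees). *Suppose $A$ $\varepsilon$-learns $\mathcal C$ over every $D\in\mathcal D$. There is an algorithm that $4\varepsilon$-learns $\mathcal C$ over every $D^\star$ with a depth-$d$ decomposition into $\mathcal D$, using*
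$$
M=O\!\left(\frac{2^d(m+\log n)}{\varepsilon}\right)\ \text{examples}\qquad\text{and}\qquad \frac{n^{O(d)}\,M\,t\log t}{\varepsilon}\ \text{time}.
$$

The error $4\varepsilon$ is the one proved in [BLST25]. Their theorem statement omits the constant, but some loss is necessary (Appendix A).

For a sample $S$, let $h_S$ be the output of $A$ on the first $m$ examples of $S$, or the constant $1$ if $|S|<m$. Let $\mathrm{miss}(S)$ count the examples $(x,y)$ of $S$ for which $h_U(x)\ne y$, where $U$ is the part of $S$ preceding that example.

Given $\gamma\in(0,1)$, define positive weights by
$$
W_0(S)=(1-\gamma)^{\mathrm{miss}(S)},\qquad
W_k(S)=\frac1n\sum_{i=1}^nW_{k-1}(S_{i=-1})\,W_{k-1}(S_{i=+1}).\tag{1}
$$
The empty sample has weight $1$ for every $k$.

> **$\mathrm{Lift}(d,\gamma,M)$:** Pick $j\in\{0,\dots,M-1\}$ uniformly, draw a sample $S$ of $j$ examples, and return $\mathrm{Grow}_d(S)$.
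>
> **$\mathrm{Grow}_k(S)$:**
> 1. If $k=0$, return $h_S$.
> 2. Pick $i\in\{1,\dots,n\}$ with probability proportional to the $i$th summand in (1).
> 3. Return the tree that queries $x_i$ and has subtrees $\mathrm{Grow}_{k-1}(S_{i=-1})$ and $\mathrm{Grow}_{k-1}(S_{i=+1})$.

As in [BLST25], the output is a depth-$d$ tree with base hypotheses at its leaves. It may query a variable twice, which is harmless.

### 6.1 Time-efficiency of Lift

**Lemma 6.1** (Time efficiency). *Let $\gamma=1/r$ for an integer $r\ge2$, and let $M\ge2^d\ln(n)/\varepsilon$. At a cost of at most $\varepsilon$ in expected error, Lift can be run in time*
$$
n^{O(d)}\big(Mt\log t+(M\log r)^2\big).
$$

*Proof.* Evaluating (1) takes $O((2n)^d)$ recursive calls and yields every weight that Grow needs. A call with $k=0$ runs $A$ at most once and evaluates its hypothesis at most $M$ times. Any other call splits its sample in $n$ ways and performs $O(n)$ arithmetic operations. Each $W_k(S)$ lies in $(0,1]$ and is an integer multiple of $n^{1-2^k}r^{-|S|}$, so exact arithmetic uses $O(M\log r)$-bit integers.

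The $2^d$ random choices are made by rejection sampling, with each attempt succeeding with probability at least $1/2$. If some choice fails $\lceil d+\log_2(1/\varepsilon)\rceil$ times, we return a constant. This happens with probability at most $\varepsilon$. ∎

### 6.2 Correctness of Lift

The following lemma makes no assumption on the distribution, so it will also cover the noisy case.

**Lemma 6.2** (Correctness). *For every distribution $Q$ over examples and every depth-$d$ tree $T$, the output $\mathbf H$ of Lift on examples from $Q$ satisfies*
$$
(1-\gamma)\,\mathbb E[\mathrm{error}(\mathbf H,Q)]\le\sum_{\ell\in T}Q(\ell)\,\mathrm{err}_A(Q_\ell)+\frac{2^d}{M}\Big(m+\frac{\ln n}{\gamma}\Big).
$$

We use two claims.

**Claim 6.3** (The weight records the error). *Let $S'$ be the sample $S$ with $(x,y)$ appended. With probability taken over the choices of Grow,*
$$
\frac{W_k(S')}{W_k(S)}=1-\gamma\Pr[\mathrm{Grow}_k(S)(x)\ne y].
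$$

*Proof.* For $k=0$ this is the definition of $\mathrm{miss}$. For $k\ge1$, let $q_i$ be the probability that Grow picks $i$, and let $U_i$ be the subsequence of $S$ that agrees with $x$ in coordinate $i$. Appending $(x,y)$ changes only the factor $W_{k-1}(U_i)$ in the $i$th summand of (1). By induction,
$$
\frac{W_k(S')}{W_k(S)}=\sum_{i}q_i\big(1-\gamma\Pr[\mathrm{Grow}_{k-1}(U_i)(x)\ne y]\big)=1-\gamma\Pr[\mathrm{Grow}_k(S)(x)\ne y].\qquad∎
$$

**Claim 6.4** (Training costs $m$ mistakes). *For $\mathbf S\sim Q^M$ and any restriction $\rho$,*
$$
\mathbb E[\mathrm{miss}(\mathbf S_\rho)]\le m+M\,Q(\rho)\,\mathrm{err}_A(Q_\rho).
$$

*Proof.* Given its length, whose mean is $MQ(\rho)$, the sample $\mathbf S_\rho$ is i.i.d. from $Q_\rho$. Its first $m$ examples contribute at most $m$ mistakes. Each later example is independent of those, so it is a mistake with probability $\mathrm{err}_A(Q_\rho)$. ∎

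*Proof of Lemma 6.2.* Draw $\mathbf S\sim Q^M$. For $0\le j<M$, let $\mathbf p_j$ be the probability, over the choices of Grow, that the tree grown from the first $j$ examples misclassifies the next one. That example is fresh, so
$$
\mathbb E[\mathrm{error}(\mathbf H,Q)]=\frac1M\sum_j\mathbb E[\mathbf p_j].
$$
We also have
$$
n^{-2^d}\prod_{\ell\in T}(1-\gamma)^{\mathrm{miss}(\mathbf S_\ell)}\ \le\ W_d(\mathbf S)\ =\ \prod_j(1-\gamma\mathbf p_j)\ \le\ e^{-\gamma\sum_j\mathbf p_j}.
$$
The equality is Claim 6.3. For the first inequality, expand (1) and, at each of the $2^d-1$ internal nodes of $T$, keep only the summand for the variable queried there.

Taking logarithms and using $\ln\frac1{1-\gamma}\le\frac{\gamma}{1-\gamma}$ gives
$$
(1-\gamma)\sum_j\mathbf p_j\le\sum_{\ell\in T}\mathrm{miss}(\mathbf S_\ell)+\frac{2^d\ln n}{\gamma}.
$$
Take expectations, apply Claim 6.4, and divide by $M$. ∎

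*Proof of Theorem 2.* Set $\gamma=1/2$ and $M=\lceil2^{d+1}(m+2\ln n)/\varepsilon\rceil$. Apply Lemma 6.2 with $Q=D^\star_f$ and the tree $T$ that decomposes $D^\star$. Every leaf of positive probability has $\mathrm{err}_A(Q_\ell)\le\varepsilon$, so the expected error is at most $2(\varepsilon+\varepsilon/2)=3\varepsilon$. Lemma 6.1 adds $\varepsilon$ to this. It also gives the stated running time, because $m\le t$ implies $M\le n^{O(d)}t/\varepsilon$. ∎

### 6.3 Noise tolerance

We use the notion of robustness from [BLST25]. A learner *$c$-robustly $\varepsilon$-learns $\mathcal C$ over $D$* if, for every $f\in\mathcal C$ and every distribution $Q$, its output $\mathbf h$ on examples from $Q$ satisfies
$$
\mathbb E[\mathrm{error}(\mathbf h,D_f)]\le c\cdot\mathrm{TV}(D_f,Q)+\varepsilon.
$$

**Theorem 3** (Lifting with noise). *Suppose $A$ $c$-robustly $\varepsilon$-learns $\mathcal C$ over every $D\in\mathcal D$. Then Lift $(2c+2)$-robustly $4\varepsilon$-learns $\mathcal C$ over every $D^\star$ with a depth-$d$ decomposition into $\mathcal D$. It uses $O(2^dm/\varepsilon+2^d\log(n)/\varepsilon^2)$ examples and $\mathrm{poly}(n^d,t,1/\varepsilon)$ time.*

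*Proof.* Set $\gamma=1/\lceil1/\varepsilon\rceil$ and $M=\lceil2^d(m+\ln(n)/\gamma)/\varepsilon\rceil$. Let $T$ decompose $D^\star$, let $P=D^\star_f$, and let the examples come from $Q$, with $\eta=\mathrm{TV}(P,Q)$.

Define a random function $\mathbf g$ as follows. On each leaf $\ell$ with $Q(\ell)>0$, it is the output of $A$ on $m$ examples from $Q_\ell$. On the other leaves it equals $f$. The sum in Lemma 6.2 is exactly $\mathbb E[\mathrm{error}(\mathbf g,Q)]$. Since errors are at most $1$ and $\gamma\le\varepsilon$, the lemma gives
$$
\mathbb E[\mathrm{error}(\mathbf H,Q)]\le\mathbb E[\mathrm{error}(\mathbf g,Q)]+2\varepsilon.
$$
Replacing $Q$ by $P$ changes each error by at most $\eta$. By the robustness of $A$,
$$
\mathbb E[\mathrm{error}(\mathbf H,P)]\le\mathbb E[\mathrm{error}(\mathbf g,P)]+2\eta+2\varepsilon\le c\sum_\ell P(\ell)\,\mathrm{TV}(P_\ell,Q_\ell)+2\eta+3\varepsilon,
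$$
where the sum is over leaves with $P(\ell),Q(\ell)>0$.

This sum is at most $2\eta$, a fact that [BLST25] take from [BLMT22]. To see it, add over these leaves the inequality
$$
P(\ell)\|P_\ell-Q_\ell\|_1\le\|P(\ell)P_\ell-Q(\ell)Q_\ell\|_1+|P(\ell)-Q(\ell)|\le2\|P(\ell)P_\ell-Q(\ell)Q_\ell\|_1.
$$
The right-hand sides total at most $2\|P-Q\|_1$. Lemma 6.1 supplies the last $\varepsilon$ and the running time. ∎

This completes the proof of Theorem 1.

## 7 Lifting over subcube partitions

The vote of Section 3.1 does not need the pieces to form a tree.

**Theorem 4** (Lifting by a vote). *Suppose $A$ $\varepsilon$-learns $\mathcal C$ over every $D\in\mathcal D$. Suppose the support of $D^\star$ is covered by $s$ unknown disjoint restrictions $\rho$ of depth at most $d$, each with $D^\star_\rho\in\mathcal D$. Then $\mathcal C$ can be $3\varepsilon$-learned over $D^\star$ with $O(s(m+d\log n)/\varepsilon)$ examples in time $n^{O(d)}\mathrm{poly}(t,1/\varepsilon)$.*

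To reach error $O(\varepsilon)$ here, [BLST25] require base error $\varepsilon/\log(1/\varepsilon)$ and $O(sm\log(1/\varepsilon)/\varepsilon+sd\log(n)\log^3(1/\varepsilon)/\varepsilon^2)$ examples. On the other hand, their hypothesis is shorter than ours, and their running time has a better dependence on $t$.

*Proof.* Give weight $1$ to each of the $N\le(2n+1)^d$ restrictions of depth at most $d$. After seeing a sample $S$, predict the label of $x$ by the weighted majority of the values $h_{S_\rho}(x)$ over all $\rho\ni x$, breaking ties toward $1$. When the next example $(x,y)$ arrives, update each $\rho\ni x$:

- If $h_{S_\rho}(x)\ne y$, halve its weight.
- If the majority was wrong, multiply its weight by $4/3$, whether or not it was halved.

Let $M$ be the least power of two that is at least $5s(m+\log_2N)/\varepsilon$. Return the prediction rule reached after a uniformly random number $j\in\{0,\dots,M-1\}$ of examples. Its expected error is $1/M$ times the expected number of mistakes the majority makes on $\mathbf S\sim(D^\star_f)^M$.

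When the majority is wrong, at least half of the voting weight is halved, so the voting weight is multiplied by at most $\frac34\cdot\frac43=1$. The total weight therefore never increases. If the majority makes $\mathbf a_\rho$ mistakes inside $\rho$, then
$$
(4/3)^{\mathbf a_\rho}\,2^{-\mathrm{miss}(\mathbf S_\rho)}\le N,\qquad\text{so}\qquad\mathbf a_\rho\le\tfrac52\big(\mathrm{miss}(\mathbf S_\rho)+\log_2N\big).
$$
Sum over the $s$ pieces and apply Claim 6.4. The expected number of mistakes is at most
$$
\tfrac52(\varepsilon M+sm+s\log_2N)\le3\varepsilon M.
$$

Each restriction needs at most one run of $A$, $M$ hypothesis evaluations, and $O(M)$ operations on $O(M)$-bit numbers. Since $s\le N$, the time bound follows. ∎

## Appendix A: Why the error must grow

We show that error exactly $\varepsilon$ cannot be retained within the sample bound of [BLST25]. This is not used elsewhere.

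Let $\mathcal D$ consist of the uniform distributions on subcubes that fix $x_1$. Let $\mathcal C$ consist of the functions that are arbitrary on points of odd parity and depend only on $x_1$ on points of even parity. Consider the learner that memorizes $m=n$ examples, extends the label of an even example to all even points, and guesses elsewhere. Its expected error is at most $\varepsilon=1/4+2^{-n}$.

Now take $d=1$ and any learner that uses $M=O(n)$ examples. Let $D^\star$ have $x_1=1$ with probability $1/(2M)$, with the other coordinates uniform and independent. Choose $f\in\mathcal C$ uniformly. Unseen odd points contribute at least $1/4-O(M2^{-n})$ to the expected error. With probability at least $1/2$ no example has $x_1=1$, so even points contribute at least $1/(16M)$. For large $n$ the total exceeds $\varepsilon$.
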